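# Optimal Acceptance Margins for Two-Phase Resilient Aggregation in Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-phase aggregation, the server proposes a model obtained from a resilient aggregation rule together with a second candidate, and the workers select one by comparing losses. We ask how large an improvement the second candidate must offer before a resilient protocol can promise to adopt it. We first show that a plain vote is unsafe. On generic smooth losses and with small learning rates, two Byzantine workers can steer the 2PRASHB algorithm of Yi et al. (2024) to a model of their choice. We then answer the question exactly. With $n$ workers, $f$ of them Byzantine, and gradient heterogeneity $G$, the critical improvement per unit distance between the candidates is $\tau_*=G\sqrt{f/(n-2f)}$. Below this margin, every protocol can be kept at an arbitrarily large gradient norm. Above it, a deterministic polynomial-time protocol keeps the promise against arbitrary candidates, and its error floor on non-convex losses approaches the optimum $\tau_*^2$. The critical margin is exactly $2\tau_*$ for rules without memory. We also determine it for quota voting, where it is at least $2G$ even with one Byzantine worker.

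## 1 Introduction

Distributed machine learning relies on workers that the server cannot inspect, and some of them may be *Byzantine*. The standard defense replaces the average of the update vectors by a resilient aggregation rule (Farhadkhani et al. 2022). When the honest workers hold heterogeneous data, good rules reach a squared gradient norm of order $\frac{f}{n-2f}G^2$, and no algorithm does better (Karimireddy, He, and Jaggi 2022; Allouah et al. 2023a,b).

A worst-case optimal rule can still perform poorly under a particular attack. Yi et al. (2024) therefore compute two updates by 1-center or 1-mean clustering with outliers. The *Inner* update averages a tight cluster of $n-f$ vectors and is provably resilient. The *Outer* update discards a tight cluster of $f$ vectors and targets attackers who hide among the honest workers. The workers then vote between the two resulting models. This algorithm, 2PRASHB, performs well in their experiments, and they leave its analysis open.

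The design raises a more general question. One candidate is trustworthy, the other may be arbitrary, and we would like to take the second whenever it is better. *How small an improvement can a protocol promise to accept without losing resilience?* Without Byzantine workers, every improvement can be accepted. With them, moves that all look like improvements can form a cycle and undo the progress of training.

**Related work.** Validation by workers also appears in HoldOut SGD (Azulay et al. 2020), BaFFLe (Andreina et al. 2021), and LiD-FL (Liu et al. 2024). The convergence theorems for HoldOut SGD and LiD-FL assume identically distributed data and strong convexity. Zeno (Xie, Koyejo, and Gupta 2019) penalizes long updates when it compares losses, but uses data held by the server. To our knowledge, the critical margin has not been studied before.

Our negative results use ideas from social choice. McKelvey (1976) and Schofield (1978) showed that an agenda setter can lead a majority almost anywhere, and Greenberg (1979) related stable quotas to the dimension. Melnyk, Wang, and Wattenhofer (2018) used Condorcet cycles to limit Pareto validity in Byzantine agreement on rankings. In our setting, the attackers must first gain control of the agenda and then overcome a descent step in every round.

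Worker histories have been used to suppress stochastic noise (Alistarh, Allen-Zhu, and Li 2018; Karimireddy, He, and Jaggi 2021). With exact gradients, Gaucher, Dieuleveut, and Hendrikx (2026) observe that worker identities are unnecessary for order-optimal error. We find that history is necessary for the optimal margin, even without noise. Our reweighting step follows the filtering method of robust statistics (Diakonikolas et al. 2019). Its analysis uses the Hammersley–Chapman–Robbins inequality and a logarithmic potential of the kind used for portfolios (Cover 1984).

**Main contributions.** This paper 1) shows that two Byzantine workers can steer 2PRASHB, even while its Inner update equals the exact honest average; 2) gives a protocol that accepts untrusted candidates and approaches the optimal margin and the optimal error floor simultaneously, including their constants; 3) determines the exact critical margins of general, memoryless, and quota rules. The lower bounds allow any first phase, and the first two allow arbitrary communication and randomization.

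**Outline.** Section 2 gives the model. Section 3 presents the attack, Section 4 the new protocol, and Section 5 the exact margins. A conclusion follows, and the proofs are in the appendix.

## 2 Two-Phase Byzantine Resilient Learning

In this section we state the learning problem, recall 2PRASHB, and define what we ask of a second phase.

### 2.1 Problem Setup

An honest server communicates with $n$ workers. An unknown fixed set $\mathcal H$ of $h=n-f$ workers is honest, where $1\le f<n/2$. The others may collude, know the honest data, and send arbitrary messages. Each honest worker has an $L$-smooth loss $\mathcal L_i:\mathbb R^d\to\mathbb R$, and $\mathcal L_{\mathcal H}=\frac1h\sum_{i\in\mathcal H}\mathcal L_i$. We measure the committed models $\theta_0,\theta_1,\dots$ by
$$\mathrm{Res}_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2 .$$

**Assumption 1 (Bounded heterogeneity).** For some $G>0$ and all $\theta$, $\frac1h\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2$.

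**Assumption 2 (Bounded losses).** Every honest loss takes values in $[0,B]$.

An instance satisfying both assumptions is *admissible*. The server knows $n,f,L,G,B$. Section 3 uses neither assumption, and Remark 3 relaxes the second.

A nonnegative $L$-smooth function satisfies $\|\nabla\mathcal L\|^2\le2L\mathcal L$. Hence $\mathrm{Res}_T\le2LB$ holds trivially, and a meaningful error floor must be independent of $B$.

For $a\ne b$, define the *slope*
$$\sigma_i(a,b)=\frac{\mathcal L_i(b)-\mathcal L_i(a)}{\|b-a\|},$$
and let $\sigma_{\mathcal H}(a,b)$ be its honest average. A slope is an average of directional derivatives along a segment. Assumption 1 and Jensen's inequality therefore give
$$\frac1h\sum_{i\in\mathcal H}\big(\sigma_i(a,b)-\sigma_{\mathcal H}(a,b)\big)^2\le G^2. \tag{1}$$

### 2.2 The 2PRASHB Algorithm

Given $n$ vectors, the *$k$-cluster* of one of them consists of that vector and its $k-1$ nearest neighbors. Its cost is either the largest distance to that vector (1-center) or the sum of squared distances (1-mean). Our results cover both choices. Inner is the average of a cheapest $h$-cluster. Outer is the average of the vectors outside a cheapest $f$-cluster.

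In round $t$, each honest worker sends its momentum. The momentum starts at zero and is updated by $m\leftarrow\beta m+(1-\beta)g$, where $0\le\beta<1$ and $g$ is a mini-batch gradient at $\theta_t$. The server proposes
$$a_t=\theta_t-\gamma_t\,\mathrm{Inner},\qquad b_t=\theta_t-\gamma_t\,\mathrm{Outer}.$$
Each honest worker votes for the model with the smaller loss on a fresh mini-batch. The server commits $\theta_{t+1}=b_t$ if $b_t$ receives at least $q$ votes, and $\theta_{t+1}=a_t$ otherwise.

Yi et al. use majority voting, $q=\lfloor n/2\rfloor+1$; the treatment of tied elections will not matter. We allow any $f<q\le n$. Each worker draws its mini-batches independently from a fixed finite distribution. Mini-batch losses are unbiased and continuously differentiable.

### 2.3 Selection Rules

In a general *two-phase protocol*, the first phase produces an *incumbent* $a_t$ in any way. The adversary sees $a_t$ and supplies a *challenger* $b_t$. A *selection rule* then communicates with the workers and commits $\theta_{t+1}\in\{a_t,b_t\}$. It may be randomized and may use the entire history. Always keeping the incumbent would be safe but would defeat the purpose of the second phase.

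**Definition 1 ($\tau$-responsiveness).** For $\tau\ge0$, a selection rule is *$\tau$-responsive* if it almost surely commits $b_t$ whenever
$$\mathcal L_{\mathcal H}(b_t)<\mathcal L_{\mathcal H}(a_t)-\tau\|b_t-a_t\|.$$
This must hold for every admissible instance, every Byzantine strategy, and every adaptively chosen sequence of pairs.

**Definition 2 (Critical margin).** Fix $n,f,L,G$. A margin $\tau$ is *feasible* for a class of rules if there is a finite $E$ such that, for every $B$, some protocol with a $\tau$-responsive rule from the class guarantees $\limsup_T\mathrm{Res}_T\le E$. The *critical margin* is the infimum of the feasible margins.

We consider two restricted classes.

- A rule is *memoryless* if neither the server nor the honest workers use messages or state from outside the current selection.
- A *quota rule* has parameters $q\in[n]$ and $u\in\mathbb R$. Honest worker $i$ approves $b$ exactly when $\sigma_i(a,b)<-u$, and $b$ is committed exactly when at least $q$ workers approve.

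Throughout, we write
$$\tau_*=G\sqrt{\frac f{n-2f}}.$$

## 3 Steering the Voting Phase

In this section we show that the Byzantine workers control the Outer candidate, and that the vote does not contain the damage.

### 3.1 Control of the Outer Candidate

**Lemma 1.** *Let $f\ge2$, and suppose the honest vectors have norm at most $M$. For every $z$, the Byzantine workers can make Inner equal the honest average and ensure $\|\mathrm{Outer}-z\|\le M$, without seeing the honest vectors. If they see these vectors and ties are broken by worker index, they can make $\mathrm{Outer}=z$.*

### 3.2 Cycles of Approved Updates

**Definition 3 ($q$-cyclic point).** A point $\theta$ is *$q$-cyclic* if there are vectors $v_1,\dots,v_r$, with $r\ge2$ and sum zero, that have the following property. For each $l$, at least $q-f$ honest workers have a possible mini-batch whose gradient at $\theta$ has negative inner product with $v_l$.

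**Theorem 1.** *Let $f\ge2$, and suppose a path of $q$-cyclic points joins $\theta_0$ to a target $\theta^\dagger$. For every $\varepsilon>0$ there is a constant $C$ with the following property. For all $T\ge2$ and all learning rates $0<\gamma_t\le1/(C\ln T)$, the Byzantine workers have a strategy against 2PRASHB under which, with probability at least $1-1/T$,*

- *Inner equals the average of the honest momentums in all $T$ rounds, and*
- *$\|\theta_t-\theta^\dagger\|\le\varepsilon$ whenever $C\ln T\le t\le T$.*

The hypothesis is mild.

**Proposition 1.** *Let $f\ge2$. A point is $q$-cyclic in each of the following cases:*

1. *$q=\lfloor n/2\rfloor+1$, and the honest gradients there are pairwise linearly independent;*
2. *$q\le n-1$, and the honest gradients there are linearly independent;*
3. *$q\le n$, the honest workers share one mini-batch distribution, and two possible mini-batch gradients there are linearly independent.*

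*If $d\ge3$, then for any honest losses, any target, and almost every $(c_i)_{i\in\mathcal H}$, the losses $\mathcal L_i+\langle c_i,\cdot\rangle$ have pairwise linearly independent gradients on the whole segment $[\theta_0,\theta^\dagger]$.*

**Remark 1.** For large $T$, Theorem 1 covers the usual learning rate $\Theta(T^{-1/2})$. It applies to strongly convex losses and, by case 3, to homogeneous data. It does not conflict with the experiments of Yi et al., whose attacks do not plan a sequence of votes.

The constant $C$ depends on the instance and may be large. The following example works for every constant learning rate $\gamma\le1/L$.

**Example 1.** Take $d=1$, $f\ge2$, majority voting, full batches, $\beta=0$, and $\theta_0=0$. Let $\mathcal L_i(\theta)=\frac L2(\theta-z_i)^2$. Assign each of $z_i=\pm G/L$ to $\lfloor h/2\rfloor$ honest workers, and $z_i=0$ to any remaining one.

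By the exact form of Lemma 1, the attackers can obtain $a_t=(1-\gamma L)\theta_t$ and place $b_t$ on the opposite side of the origin, with $|b_t|=|a_t|+G/L$. The $\lfloor h/2\rfloor\ge q-f$ honest workers on that side strictly prefer $b_t$, so it wins. Thus
$$|\mathcal L_{\mathcal H}'(\theta_t)|=\frac G{\gamma L}\big(1-(1-\gamma L)^t\big).$$
The algorithm leaves the optimum, and its limiting error $G^2/(\gamma L)^2$ grows as the learning rate decreases.

## 4 A Framework for Resilient Selection

To prevent cycles, we make both phases decrease the same weighted average of the reported losses. The weights must adapt to attacks, and each adaptation may increase this average. We therefore need weights that are always accurate but move only a bounded amount over the entire run.

Fix $\delta>0$ and put
$$\tau^2=(1+\delta)\tau_*^2,\qquad N=h\,\frac{G^2+2\tau^2}{G^2+\tau^2},\qquad W=1+\frac{4(1+\tau^2/G^2)}{\delta}\ln(2n).$$
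Direct calculation gives $N<2h$ and $N-n=\delta f/(1+\tau^2/G^2)>0$. Let $\eta=(N-n)/(2N^2)$.

### 4.1 Persistent Weighted Averaging

> **Algorithm 1: PWA**
>
> **State**, kept between calls: numbers $r_1,\dots,r_n$, initially all $1$.
>
> **Input:** vectors or scalars $x_1,\dots,x_n$.
>
> 1. Let $A=\{i:r_i\le n\}$ and $Z=\sum_{i\in A}1/r_i$. Set $w_i=1/(Zr_i)$ on $A$ and $w_i=0$ elsewhere.
> 2. Let $\mu=\sum_iw_ix_i$ and $V=\sum_iw_i\|x_i-\mu\|^2$.
> 3. If $Z>N$, set all $s_i=1$. Otherwise set $s_i=\|x_i-\mu\|^2/\big(G^2+(Z/h-1)V\big)$.
> 4. Let $Y=\sum_{i\in A}s_i/r_i$. If $Y\le N$, **return** $\mu$.
> 5. Set $r_i\leftarrow(1-\eta)r_i+\eta Ns_i/Y$ for all $i\in A$, and go to line 1.

We call an execution of line 5 a *reweighting*.

**Lemma 2.** *Consider any adaptive sequence of calls in which the honest inputs, with average $\overline x_{\mathcal H}$, satisfy $\frac1h\sum_{i\in\mathcal H}\|x_i-\overline x_{\mathcal H}\|^2\le G^2$.*

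1. *Every call returns $\mu$ with $\|\mu-\overline x_{\mathcal H}\|\le\tau$.*
2. *There are at most $K=4N^2f\ln(2n)/(N-n)^2$ reweightings in total.*
3. *The $k$-th reweighting multiplies each weight by at most a factor $\rho_k\ge1$, where $\sum_k\ln\rho_k\le W$.*

### 4.2 The Safe2P Algorithm

Both phases of Algorithm 2 use the same copy of PWA. The server replaces missing messages by zero and clips all reported losses to $[0,B]$.

> **Algorithm 2: Safe2P**
>
> **Initialization:** each worker reports its loss $\ell_i$ at $\theta_0$.
>
> For $t=0,1,\dots$:
>
> 1. Each worker reports its gradient $g_i$ at $\theta_t$. The server clips $g_i$ to norm at most $\sqrt{2L\ell_i}$.
> 2. The server sets $R_t=\mathrm{PWA}(g_1,\dots,g_n)$ and $a_t=\theta_t-R_t/L$, and receives a challenger $b_t$.
> 3. Each worker reports its losses $\ell_i^a,\ell_i^b$ at $a_t,b_t$. The server caps $\ell_i^a$ at $\ell_i+\langle g_i,a_t-\theta_t\rangle+\frac L2\|a_t-\theta_t\|^2$.
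> 4. The server applies PWA to the numbers $(\ell_i^b-\ell_i^a)/\|b_t-a_t\|$ and obtains $D_t$. If $b_t=a_t$, it sets $D_t=0$.
> 5. If $D_t<0$, it commits $b_t$ and sets $\ell\leftarrow\ell^b$. Otherwise it commits $a_t$ and sets $\ell\leftarrow\ell^a$.

### 4.3 Analysis of the Algorithm

**Theorem 2.** *For every admissible instance, Byzantine strategy, and sequence of challengers, Safe2P has the following properties.*

1. *Its selection rule is $\tau$-responsive. Moreover, in every round,*
$$\mathcal L_{\mathcal H}(\theta_{t+1})\le\min\{\mathcal L_{\mathcal H}(a_t),\mathcal L_{\mathcal H}(b_t)\}+\tau\|b_t-a_t\|.$$
2. *The committed models satisfy*
$$\sum_{t=0}^\infty\big(\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|-\tau\big)_+^2\le2LB(1+W).$$
*In particular, $\sqrt{\mathrm{Res}_T}\le\tau+\sqrt{2LB(1+W)/T}$ and*
$$\limsup_{t\to\infty}\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2\le(1+\delta)\frac f{n-2f}G^2 .$$
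3. *The server performs $\mathcal O((T+K)nd)$ arithmetic operations in $T$ rounds.*

**Remark 2.** For large $B$, no algorithm guarantees an expected squared gradient norm below $\tau_*^2$, even without challengers. Appendix C.5 gives the standard indistinguishability argument in a form with this exact constant. Responsiveness therefore costs nothing in the error floor.

**Remark 3.** Appendix B.3 proves three extensions.

- *Several challengers.* Parts 1 and 2 extend to any number of candidates per round, with part 1 holding against each candidate. The vote splitting that limits 2PRASHB to two candidates does not arise.
- *Unbounded losses.* It suffices that $\mathcal L_i\ge0$ and $\mathcal L_i(\theta_0)\le B$. The factor $1+W$ then becomes $e^W$, and the floor is unchanged.
- *Other first phases.* A variant allows $a_t=\theta_t-\gamma R_t$ with $\gamma\le1/(2L)$ and any update $R_t$, such as Inner applied to stochastic momentums. It guarantees
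$$\mathrm{Res}_T\le\frac1T\sum_{t<T}\mathbb E\|R_t-\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2+2\tau^2+\frac{2B(1+W)}{\gamma T}.$$

## 5 The Critical Margins

In this section we show that the margin of Safe2P is optimal, and determine what is lost by restricting the rule. For $1\le m<h$, let
$$\varphi(m)=G\sqrt{\frac m{h-m}},\qquad\tau_{\rm quota}=\min_{f<q\le h}\big\{\varphi(n-q)+\varphi(q-1)\big\}.$$

**Theorem 3.** *For all $1\le f<n/2$, the critical margins are as follows.*

| Class of selection rules | Critical margin |
|---|---|
| All rules | $\tau_*$ |
| Memoryless rules | $2\tau_*$ |
| Quota rules | $\tau_{\rm quota}$ |

*We always have $\tau_{\rm quota}\ge2G$, and $\tau_{\rm quota}=2G\sqrt{(n-1)/(n-2f+1)}$ for odd $n$.*

*For each $\tau$ below the critical margin of a class, there are $c_0,B_0>0$, depending only on $n,f,L,G,\tau$, with the following property. If $B\ge B_0$, then for every protocol with a $\tau$-responsive rule from that class, there are an admissible one-dimensional instance and an adversary for which, almost surely,*
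$$|\mathcal L_{\mathcal H}'(\theta_t)|^2\ge c_0B\qquad\text{for all }t\ge1. \tag{2}$$

**Remark 4.** The transition is abrupt. Just above $\tau_*$, the error floor is nearly optimal. Just below it, the error grows with $B$ at the same rate as the trivial bound $2LB$.

**Remark 5.** For nearby candidates, the slope is essentially a directional derivative. Once the gradient norm falls below $2G$, the responsiveness of a resilient quota rule therefore says nothing about nearby challengers. The responsiveness of Safe2P remains informative down to its error floor.

One might weaken responsiveness so that it concerns only challengers that *every* honest worker prefers. A positive margin is still necessary.

**Proposition 2.** *Let $0\le\tau<G\sqrt{fh}/n$. Conclusion (2) also holds for every protocol whose rule almost surely commits $b$ whenever $\sigma_i(a,b)<-\tau$ for all $i\in\mathcal H$.*

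In particular, a single Byzantine worker makes respect for unanimous honest preferences incompatible with an error floor independent of $B$.

## 6 Conclusion and Future Work

We have shown that a vote between a resilient candidate and an untrusted one can be steered by two Byzantine workers. We have determined the exact margin at which untrusted candidates can be accepted, and approached it with a protocol that also approaches the optimal error floor.

Our positive results require a known bound $G$ and exact local losses in the selection phase, and we have not evaluated them experimentally. Mini-batch validation, adaptation to an unknown $G$, and feasibility exactly at $\tau_*$ are not treated here.

## Organization of the Appendix

Appendix A proves the results on 2PRASHB. Appendix B analyzes PWA and Safe2P. Appendix C determines the critical margins and proves the remaining lower bounds. Auxiliary symbols are local to each appendix.

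## A Proofs for the Steering Attack

**Proof of Lemma 1.** Since $f\ge2$, there are distinct nonzero reals $\lambda_1,\dots,\lambda_f$ with sum zero. Fix a unit vector $e$, and let the Byzantine workers send $y_j=hz/f+\Lambda\lambda_je$. For large $\Lambda$, the norms and pairwise distances of these vectors exceed $3\sqrt nM$.

Let $2\le k\le h$. The $k$-cluster of an honest vector contains only honest vectors. Its cost is at most $2M$ for 1-center and $4nM^2$ for 1-mean. Each Byzantine vector is more than $2\sqrt nM$ away from every other vector, so its cluster costs more.

Consequently, Inner is the honest average. Outer averages all the $y_j$ and $h-f$ honest vectors. It thus equals $z$ plus $1/h$ times the sum of those honest vectors, an error of norm at most $M$. With ties broken by index, this error depends only on the honest vectors, and attackers who see them can cancel it. ∎

**Proof of Theorem 1.** Let $P$ be the path. The strict inequalities in Definition 3 persist in a neighborhood of each point. By compactness and rescaling, there are $0<\varrho\le\varepsilon$, $s>0$, and an integer $r$ such that every $p\in P$ has a cycle of at most $r$ vectors with these properties:

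- All partial sums of the cycle have norm at most $1$.
- For each vector $v$ of the cycle, $q-f$ honest workers have a designated mini-batch whose gradient has inner product at most $-s$ with $v$ throughout the ball of radius $\varrho$ around $p$.

Let $M>0$ bound all honest mini-batch gradient norms within distance $\varrho$ of $P$. Put $\lambda=\varrho/2$ and $\zeta=\min\{\varrho/4,\lambda s/(4M)\}$.

*Waypoints.* Choose $p_0=\theta_0,\dots,p_J=\theta^\dagger$ on $P$ with consecutive distances at most $\zeta$, and set $p_j=\theta^\dagger$ for $j>J$. For each $j$ in turn, take the cycle $v_1,\dots,v_{r_j}$ of $p_j$ and list the points
$$p_j+\lambda(v_1+\dots+v_l),\qquad l=0,\dots,r_j-1.$$
Call the resulting sequence $y_0,y_1,\dots$. Each cycle sums to zero. Hence, for each $k$, there are a point $p_j$ and a vector $v$ of its cycle such that $y_k$ and $y_{k+1}$ lie within $\lambda$ of $p_j$, and $\|y_{k+1}-y_k-\lambda v\|\le\zeta$.

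*Strategy.* Let $k$ be the number of challengers committed before round $t$. The attackers apply Lemma 1 with $z=(\theta_t-y_{k+1})/\gamma_t$ and vote for $b_t$.

Let $\pi_0$ be the smallest positive probability of a mini-batch. Put $\pi_1=\pi_0^h$, $m=\lceil2\ln T/\pi_1\rceil$, and $\gamma=\max_t\gamma_t$. We can choose $C$, independently of $T$, so that $(m+2)\gamma M\le\zeta$ and $Jrm\le C\ln T$.

*One round.* Suppose the challenger has not yet lost $m$ times in a row. We claim that $\|\theta_t-y_k\|\le m\gamma M$. This holds initially. While it holds, all iterates lie within $\lambda+\zeta\le\varrho$ of $P$, so the honest momentums have norm at most $M$. Lemma 1 then gives
$$\|a_t-\theta_t\|\le\gamma M,\qquad\|b_t-y_{k+1}\|\le\gamma M.$$
A win leaves the model within $\gamma M$ of the new waypoint, and each loss adds at most $\gamma M$ to this distance. The claim follows by induction.

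Thus $a_t$ and $b_t$ lie within $\varrho$ of $p_j$, and $\|b_t-a_t-\lambda v\|\le2\zeta$. Integrating along $[a_t,b_t]$, every designated mini-batch loss changes by at most $-\lambda s+2\zeta M<0$. Conditionally on the past, the challenger therefore wins with probability at least $\pi_1$.

*Conclusion.* The probability of $m$ consecutive losses within $T$ rounds is at most $T(1-\pi_1)^m\le1/T$. Outside this event, Inner is always the honest average, and $k\ge Jr$ from round $Jrm$ onward. From then on, $\|\theta_t-\theta^\dagger\|\le\lambda+\zeta\le\varepsilon$. ∎

**Proof of Proposition 1.** By unbiasedness, if a full gradient has negative inner product with $v$, then so does some possible mini-batch gradient.

In case 1, project the gradients onto a generic plane, where they remain pairwise independent. Rotate a generic vector $v$ in that plane through half a turn. The number of negative inner products changes by one at a time, from some $k$ to $h-k$. So some $v$ has $\lfloor h/2\rfloor$ negative and $\lceil h/2\rceil$ positive inner products. Since $f\ge2$, we have $q-f\le\lfloor h/2\rfloor$, and $(v,-v)$ is a cycle.

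In case 2, for each $l\in\mathcal H$ choose $v_l$ in the span of the gradients with $\langle\nabla\mathcal L_i,v_l\rangle=h\mathbf 1[i=l]-1$. The sum of the $v_l$ lies in this span and is orthogonal to it, so it is zero. Each $v_l$ has $h-1\ge q-f$ negative inner products.

In case 3, choose $v$ whose inner products with the two mini-batch gradients have opposite signs, and use $(v,-v)$.

For the last claim, parametrize the segment by $\theta(x)$. For almost every $c_i$, the Lipschitz curve $\nabla\mathcal L_i(\theta(x))+c_i$ avoids zero. Given such a $c_i$, dependence with the gradient of worker $j$ requires
$$c_j=y\big(\nabla\mathcal L_i(\theta(x))+c_i\big)-\nabla\mathcal L_j(\theta(x))$$
for some reals $x,y$. This is a locally Lipschitz image of a two-dimensional set, so it has measure zero when $d\ge3$. Apply Fubini's theorem and take the union over pairs. ∎

## B Proofs for PWA and Safe2P

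### B.1 Proof of Lemma 2

*Invariant.* We show that
$$\sum_{i\in\mathcal H}r_i\le h \tag{3}$$
always holds. It holds initially, and the $r_i$ remain positive. While (3) holds, $\mathcal H\subseteq A$, and Cauchy–Schwarz gives $Z\ge h$.

Let $u_i=\mathbf 1[i\in\mathcal H]/h$. Since $\overline x_{\mathcal H}-\mu=\sum_{i\in A}(u_i-w_i)(x_i-\mu)$, Cauchy–Schwarz also gives
$$\|\overline x_{\mathcal H}-\mu\|^2\le V\sum_{i\in A}\frac{(u_i-w_i)^2}{w_i}=V\Big(\frac Z{h^2}\sum_{i\in\mathcal H}r_i-1\Big)\le\Big(\frac Zh-1\Big)V. \tag{4}$$
Hence $\frac1h\sum_{i\in\mathcal H}\|x_i-\mu\|^2\le G^2+(Z/h-1)V$. Both choices in line 3 therefore satisfy $\sum_{i\in\mathcal H}s_i\le h$. Line 5 is executed only when $N/Y<1$, so it preserves (3).

*Accuracy.* If $Z>N$, then $Y=Z>N$ and the algorithm does not return. On return, we thus have $Z\le N$ and
$$ZV\le N\big(G^2+(Z/h-1)V\big).$$
Rearranging, and using $Z\le N$ and $h<N<2h$, gives
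$$NG^2\ge V\big(N-Z(N/h-1)\big)\ge NV(2-N/h).$$
So $V\le G^2+\tau^2$. By (4), the squared error is at most $(N/h-1)(G^2+\tau^2)=\tau^2$.

*Number of reweightings.* In a reweighting, put $z_i=Ns_i/(Yr_i)$ for $i\in A$. Then $z_i\ge0$, $\sum_{i\in A}z_i=N$, and $r_i$ is multiplied by $1+\eta(z_i-1)$. Since $\eta N\le1/2$ and values above $n$ are never updated, we always have $r_i\le2n$.

The potential $\Psi=\sum_{i=1}^n\ln r_i$ starts at zero. By (3) and concavity, its honest terms have a nonpositive sum, so $\Psi\le f\ln(2n)$. We have $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, and
$$\sum_{i\in A}(z_i-1)^2\le N^2-2N+n\le N^2.$$
Each reweighting therefore increases $\Psi$ by at least $\eta(N-n)-\eta^2N^2=\eta(N-n)/2$. Their total number is at most $2f\ln(2n)/(\eta(N-n))=K$. In particular, every call terminates.

*Movement of the weights.* Use primes for values after a reweighting. Since $r_i'\ge(1-\eta)r_i$ and $A'\subseteq A$,
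$$w_i'\le\rho w_i\quad\text{for all }i,\qquad\text{where }\rho=\frac Z{(1-\eta)Z'}.$$
Both weight vectors sum to one, so $\rho\ge1$. The ratios $Z/Z'$ telescope, with $Z=n$ initially and $Z\ge h$ always. Hence
$$\sum_k\ln\rho_k\le\ln\frac nh+2\eta K\le1+\frac{4f\ln(2n)}{N-n}=W.\qquad∎$$

### B.2 Proof of Theorem 2

By Assumption 2 and smoothness, clipping and capping never alter an honest report. Assumption 1 and (1) show that every call satisfies the hypothesis of Lemma 2. Hence
$$\|R_t-\nabla\mathcal L_{\mathcal H}(\theta_t)\|\le\tau,\qquad|D_t-\sigma_{\mathcal H}(a_t,b_t)|\le\tau, \tag{5}$$
where the second inequality applies when $a_t\ne b_t$. If $b_t$ is committed, then $\sigma_{\mathcal H}<\tau$. If it is rejected, then $\sigma_{\mathcal H}\ge-\tau$. This proves part 1, and the argument does not depend on how the pair was chosen.

For part 2, note that the cap in line 3 is at least $\ell_i-\|g_i\|^2/(2L)\ge0$. All stored losses, including the Byzantine ones, therefore lie in $[0,B]$.

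In the analysis, regard $\ell$ as being replaced by $\ell^a$ immediately after line 3. Track
$$\Phi=\sum_iw_i\ell_i\in[0,B],$$
using the current weights. It changes in three ways.

- *Replacement by $\ell^a$.* At this moment $R_t=\sum_iw_ig_i$. Averaging the caps shows that $\Phi$ decreases by at least $\|R_t\|^2/(2L)$.
- *Replacement by $\ell^b$.* The change is $D_t\|b_t-a_t\|<0$.
- *Reweighting.* The new value satisfies $\Phi'\le\rho_k\Phi$. Thus $\Phi'-\Phi\le(1-1/\rho_k)\Phi'\le B\ln\rho_k$.

Summing these changes gives
$$\sum_t\|R_t\|^2\le2LB(1+W).$$
Together with (5), this proves the first bound of part 2. The other two follow from Minkowski's inequality and from $R_t\to0$.

Finally, there are at most $2T+K$ passes through Algorithm 1, each costing $\mathcal O(nd)$. This proves part 3. ∎

### B.3 Proofs of the Extensions

*Several challengers.* Call PWA on the reported slopes of every pair of distinct candidates. Repeat until a full sweep causes no reweighting, which must happen by Lemma 2. Commit a candidate of least weighted reported loss. The final weights estimate all slopes to within $\tau$, which gives part 1 against each candidate. The choice does not increase $\Phi$, which gives part 2.

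*Unbounded losses.* Clip the initial reports to $[0,B]$ and later reports to $[0,\infty)$. Divide $\Phi$ by the product of the factors $\rho_k$ incurred so far. The quotient is nonnegative, starts at most at $B$, and never increases. It falls by at least $e^{-W}\|R_t\|^2/(2L)$ in round $t$. Thus $\sum_t\|R_t\|^2\le2LBe^W$.

*Other first phases.* Omit the cap. Before replacing $\ell$ by $\ell^a$, call PWA on the reported slopes from $\theta_t$ to $a_t$. If $a_t=\theta_t$, set $\ell^a=\ell$ instead. Write $\nabla_t=\nabla\mathcal L_{\mathcal H}(\theta_t)$. By Lemma 2 and smoothness, the replacement changes $\Phi$ by at most
$$\mathcal L_{\mathcal H}(a_t)-\mathcal L_{\mathcal H}(\theta_t)+\tau\gamma\|R_t\|\le-\frac\gamma2\|\nabla_t\|^2+\frac\gamma2\|R_t-\nabla_t\|^2-\frac\gamma4\|R_t\|^2+\tau\gamma\|R_t\|.$$
The last two terms sum to at most $\gamma\tau^2$. Summing as in B.2 proves the bound. ∎

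## C Proofs for the Critical Margins

### C.1 A Family of Hard Losses

Fix $C>0$. A *profile* is a real sequence $c=(c_j)_{j\in\mathbb Z}$ whose sum over every finite interval has absolute value at most $C$. The next lemma turns profiles into losses. From any incumbent, the adversary can propose a model with a large gradient, and the slopes toward it are essentially prescribed by the profiles.

**Lemma 3.** *For all $C,\epsilon,L>0$ there are $c_0,B_0>0$ with the following property. For $B\ge B_0$, one can assign an $L$-smooth function $\mathcal L^c:\mathbb R\to[0,B]$ to each profile, and a point $b(a)>a$ and an index $j(a)$ to each $a\in\mathbb R$, so that:*

1. *for each $\theta$ there are $y\in\mathbb R$, $\lambda\in[0,1]$, and $j$ such that $(\mathcal L^c)'(\theta)=y+\lambda c_j$ for all $c$;*
2. *the slope of $\mathcal L^c$ from $a$ to $b(a)$ is within $\epsilon$ of $c_{j(a)}$;*
3. *$|(\mathcal L^c)'(b(a))|^2\ge c_0B$.*

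*Proof.* Put $\xi=\min\{1,\epsilon/(6C)\}$, $\alpha=\min\{L/2,\epsilon\xi\}$, and $\omega=2C/L$. Let $k$ be the largest integer with $(\alpha+4\pi C)k^2\le B/2$, and let $R=2\pi k^2$. For large $B$, we have $k^2\ge B/(8(\alpha+4\pi C))$. Define
$$\lambda(x)=\min\Big\{1,\frac{\operatorname{dist}(x,R\mathbb Z)}\omega\Big\},\qquad\psi(\theta)=\int_0^\theta\lambda(x)\,c_{\lfloor x/R\rfloor}\,dx,$$
$$\mathcal L^c(\theta)=\frac B2+\alpha k^2\sin\frac\theta k+\psi(\theta).$$

Property 1 is immediate. The derivative $\psi'$ vanishes on $R\mathbb Z$ and is $L/2$-Lipschitz. The sine term is $L/2$-smooth, so $\mathcal L^c$ is $L$-smooth.

The integral of $\lambda$ is the same on each interval $[jR,(j+1)R]$. Complete intervals therefore contribute at most $CR$ to $|\psi|$, and the remaining partial interval contributes at most $CR$. The choice of $k$ now gives $0\le\mathcal L^c\le B$.

Let $b=b(a)$ be the least multiple of $R$ with $b-a\ge\xi R$, and put $j(a)=b/R-1$. Then $(\mathcal L^c)'(b)=\alpha k$, which proves property 3.

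If $a<b-R$, minimality gives $b-R-a<\xi R\le\xi(b-a)$. Hence $\psi'=c_{j(a)}$ on $[a,b]$ outside a set of length at most $\xi(b-a)+2\omega$. The sine term vanishes at $b$. So the slope differs from $c_{j(a)}$ by at most
$$2C\xi+\frac{4C\omega+\alpha k^2}{\xi R}\le\frac\epsilon3+\frac{4C\omega}{\xi R}+\frac\epsilon{2\pi}.$$
This is at most $\epsilon$ for large $B$, which proves property 2. ∎

By property 1, an instance is admissible if the honest profile entries have variance at most $G^2$ at each index. By property 3, (2) holds if the challenger $b(a_t)$ is committed in every round.

For $1\le m<h$, put $\Delta_m=Gh/\sqrt{m(h-m)}$. If $m$ of $h$ equal numbers are shifted by $\Delta_m$, the resulting variance is $G^2$ and the mean shifts by $m\Delta_m/h=\varphi(m)$. Note that $\varphi(f)=\tau_*$.

All profiles below are periodic with zero mean, except possibly for one altered entry. Taking $\epsilon\le G$, one constant $C$ depending only on $n,f,G$ serves for all of them.

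### C.2 General Rules

Theorem 2 shows that every $\tau>\tau_*$ is feasible. Now let $\tau<\tau_*$ and $\epsilon<\tau_*-\tau$.

Give the first $f$ workers the profile $c_j=(-1)^j\Delta_f$, the last $f$ its negative, and the remaining workers the zero profile. Consider the two instances in which the first $h$ workers, or the last $h$ workers, are honest. Both are admissible, and their honest mean profiles are $\pm(-1)^j\tau_*$.

Let the Byzantine workers follow the protocol using their assigned losses, and let $b_t=b(a_t)$. The entire execution has the same distribution in both instances. For either parity of $j(a_t)$, one of the instances has honest slope at most $-\tau_*+\epsilon<-\tau$. Rejection at that parity has probability zero in that instance, and hence in both. Every challenger is committed almost surely, which proves (2). ∎

### C.3 Memoryless Rules

*Upper bound.* Let $\tau>2\tau_*$. Apply a fresh copy of PWA, with accuracy $\tau/2$, to the reported slopes. Accept exactly when its output is below $-\tau/2$. This rule is memoryless and $\tau$-responsive, and it accepts only if $\sigma_{\mathcal H}<0$.

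In the first phase, use another copy to obtain $R_t$ within $\tau/2$ of the honest gradient, and set $a_t=\theta_t-R_t/L$. Smoothness gives
$$\mathcal L_{\mathcal H}(\theta_{t+1})\le\mathcal L_{\mathcal H}(a_t)\le\mathcal L_{\mathcal H}(\theta_t)-\frac{\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2-\|R_t-\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2}{2L}. \tag{6}$$
Hence $\mathrm{Res}_T\le\tau^2/4+2LB/T$.

*Lower bound.* Define the *$m$-rotation instance* as follows. The honest set is $[h]$. Let $A_j=\{j+1,\dots,j+m\}$ modulo $h$, and give worker $i$ the profile
$$c^{(i)}_j=\Delta_m\big(\mathbf 1[i\in A_j]-m/h\big).$$
This instance is admissible. At index $j$, the honest workers outside $A_j$ have entry $-\varphi(m)$.

Let $\tau<2\tau_*$ and $\epsilon<2\tau_*-\tau$, and use the $f$-rotation instance. Given $a_t$, put $j=j(a_t)$ and pair each Byzantine worker with a distinct member of $A_j$. During this selection, each Byzantine worker behaves as an honest holder of its partner's profile with entry $j$ lowered by $2\Delta_f$.

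Consider the alternative instance in which these workers are honest, while the members of $A_j$ are Byzantine and follow the protocol with their original losses. At indices other than $j$, the multiset of honest entries is unchanged. At index $j$, it has $h-f$ entries $-\tau_*$ and $f$ entries $-\tau_*-\Delta_f$. These have variance $G^2$ and mean $-2\tau_*$.

The alternative instance is thus admissible, and responsiveness forces acceptance of $b(a_t)$ in it. A memoryless rule has the same distribution of messages in both instances, so it also accepts in the true one. This proves (2). ∎

### C.4 Quota Rules

*Upper bound.* Suppose $h$ numbers have variance at most $G^2$, and the average of some $h-m$ of them differs from the overall mean by $x$. The variance between the two groups is $x^2(h-m)/m$, so $|x|\le\varphi(m)$.

Choose $q$ attaining $\tau_{\rm quota}$, and set $u=\varphi(n-q)$. If $b$ is accepted, at least $q-f=h-(n-q)$ honest slopes are below $-u$. By (1), $\sigma_{\mathcal H}<0$. If $b$ is rejected, at least $h-(q-1)$ honest slopes are at least $-u$. Then
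$$\sigma_{\mathcal H}\ge-u-\varphi(q-1)=-\tau_{\rm quota}.$$
So the rule is $\tau_{\rm quota}$-responsive and never accepts a worse model. With PWA in the first phase, (6) proves feasibility.

*Lower bound.* Let $\tau<\tau_{\rm quota}$ and $3\epsilon<\tau_{\rm quota}-\tau$. Consider a $\tau$-responsive rule with parameters $(q,u)$.

If $q\le f$, the Byzantine workers elect $b(a_t)$ by themselves, so (2) holds with zero profiles. If $q>h$, they can block every challenger. This contradicts responsiveness for the pair $(0,b(0))$ when all honest profiles have the single nonzero entry $-\tau_{\rm quota}$ at $j(0)$. We may therefore assume $f<q\le h$.

Suppose $u\ge\varphi(n-q)-\epsilon$. Use profiles that vanish outside index $j(0)$. At that index, give $h-q+1$ honest workers the entry $x=-\varphi(n-q)+2\epsilon$, and the other $q-1$ the entry $x-\Delta_{q-1}$. The instance is admissible.

For the pair $(0,b(0))$, the first group has slopes at least $-u$ and does not approve. If the Byzantine workers also withhold approval, the challenger is rejected. However,
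$$\sigma_{\mathcal H}\le-\varphi(n-q)-\varphi(q-1)+3\epsilon<-\tau,$$
which contradicts responsiveness.

Hence $u<\varphi(n-q)-\epsilon$. In the $(n-q)$-rotation instance, the $q-f$ honest workers outside $A_{j(a_t)}$ have slopes at most $-\varphi(n-q)+\epsilon<-u$. Together with the Byzantine workers, they elect $b(a_t)$ in every round. This proves (2).

*Evaluation of the minimum.* Put $x=q-f$ and $y=h-q+1$, so that $x+y=n-2f+1$. The arithmetic–geometric mean inequality gives
$$\varphi(n-q)+\varphi(q-1)\ge2G\Big[\Big(1+\frac{f-1}x\Big)\Big(1+\frac{f-1}y\Big)\Big]^{1/4}\ge2G\sqrt{\frac{n-1}{n-2f+1}}\ge2G.$$
The middle step uses convexity of $x\mapsto\ln(1+(f-1)/x)$. For odd $n$, the first two inequalities are equalities at $q=(n+1)/2$. This completes the proof of Theorem 3. ∎

### C.5 Unanimity and the Error Floor

**Proof of Proposition 2.** Let $A_j=\{j+1,\dots,j+f\}$ modulo $n$. Give each of the $n$ workers the profile
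$$c_j^{(i)}=G\sqrt{h/f}\,\big(\mathbf 1[i\in A_j]-f/n\big).$$
On any set of $h$ workers, the variance at each index is at most $(G^2h/f)(f/h)=G^2$. Every choice of honest set is therefore admissible. If all workers follow the protocol and $b_t=b(a_t)$, all these instances have the same distribution of executions.

Take $\epsilon<G\sqrt{fh}/n-\tau$. In the instance with honest set $[n]\setminus A_j$, every honest slope is below $-\tau$ whenever $j(a_t)\equiv j\pmod n$. As in C.2, every challenger is committed almost surely, and (2) follows. ∎

**Proof of the claim in Remark 2.** We adapt the two-instance argument of Karimireddy, He, and Jaggi (2022) and Allouah et al. (2023b). Give groups of $f$, $n-2f$, and $f$ workers losses with derivatives
$$\tau_*\cos\nu\theta+s\Delta_f\sin\nu\theta,\qquad s=1,0,-1,$$
respectively, where $\nu=L/(\tau_*+\Delta_f)$. These losses are $L$-smooth and periodic, so they can be shifted into $[0,B]$ when $B$ is large.

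Either the first two groups or the last two may be honest. Both instances are admissible, and they are indistinguishable when all workers follow the protocol. Their honest derivatives are $\tau_*(\cos\nu\theta\pm\sin\nu\theta)$, whose squares sum to $2\tau_*^2$ at every $\theta$. Any output therefore has expected squared gradient at least $\tau_*^2$ in one of the two instances. ∎
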